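# Fuzzy K-Means Has Exponential Smoothed Complexity on Product Manifolds of Dimension Above 2m/(m−1) or with a Hyperbolic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

**We ask whether relaxing hard assignments makes clustering on product manifolds faster, and show that it can make it exponentially slower, even on noisy data.** Fix a fuzzifier $m>1$ and a product of constant-curvature spaces that has dimension above $2m/(m-1)$ or a hyperbolic factor of dimension at least two. For every even $C$ and every $\sigma$ below an inverse polynomial in $C$, we construct $O(C)$ points and $C$ starting centers on which Riemannian K-Means stops after one round. Fuzzy K-Means converges to the same clustering, but needs $\sigma^{-\Omega(C)}$ iterations to come within a constant factor of its final loss. This remains true after all points and starting centers are moved arbitrarily by up to $\sigma$. The result holds in exact arithmetic, for the classical alternating method and for single-loop gradient descent with a common step size below a constant. For $m=2$ it applies in $\mathbb R^5$, where K-Means has polynomial smoothed complexity. With six centers and suitable sample sizes, the expected convergence time of both methods is infinite, even for independent Gaussian data and starting centers.

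## 1 Introduction

Naive Riemannian K-Means (NRK) alternates between assigning points and computing Fréchet means. It costs $O(\nu\omega)$, where $\omega$ counts the rounds and $\nu$ is the cost of the means. Yuan, Liu and Nie [1] propose Riemannian Fuzzy K-Means (RFK), which eliminates the memberships from the fuzzy objective [2, 3] and optimizes the centers in a single loop. They assign this loop the cost $O(\nu)$, and identify hard assignment as the obstacle to faster clustering.

Their count treats minimizing the fuzzy loss as comparable to computing a Fréchet mean. A fragile counterexample would say little about this comparison, because K-Means also takes exponential time in the worst case [4]. The bad examples for K-Means are destroyed by noise. If $N$ points of $[0,1]^D$ receive Gaussian noise of deviation $\sigma$, its expected running time is polynomial in $N$ and $1/\sigma$, from any starting centers [5]. It is natural to expect the smooth fuzzy objective to behave at least as well.

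We show that it does not. Two nearly coincident centers receive disjoint sets of points under hard assignment. Under fuzzy assignment they receive almost equal memberships, and they can keep approaching each other. The longer such a pair is held together, the longer it needs to separate. We build a chain in which each pair is held until the previous pair has separated, so the delays multiply. Noise does not remove the effect, because coincident centers stay coincident on every dataset.

Chains of saddles with growing delays were used by Du et al. [6] for a specially designed function. That symmetry makes connections between saddles robust is a classical idea in dynamics [7]. Our work is to realize both effects in the unmodified fuzzy loss, with unweighted data and inverse-polynomial robustness. Our contributions are as follows.

- We give instances on which NRK has $\omega=1$, while fuzzy alternation and single-loop gradient descent need $\sigma^{-\Omega(C)}$ iterations. They exist whenever $\dim\mathcal M>2m/(m-1)$, and in the hyperbolic plane for every $m>1$.
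- We deduce an exponential separation between the smoothed complexities of hard and fuzzy K-Means in $\mathbb R^D$ for $D>2m/(m-1)$.
- On the same manifolds, we prove that the expected convergence time is infinite for $C=6$ and infinitely many $N$, whenever the data and starting centers have a joint density that is locally bounded below.

We know of no earlier superpolynomial smoothed lower bound for Fuzzy K-Means. Appendix B discusses related work.

## 2 Preliminaries

### 2.1 Notations

The data are $N$ points $x$ of a manifold $\mathcal M$ of dimension $D$ with distance $d$. The centers are $c=(c_1,\dots,c_C)$. We fix $m>1$ and put
$$p=\frac1{m-1},\qquad s=2p,\qquad\text{so that}\qquad s+2=\frac{2m}{m-1}.$$
The letters $a$ and $K$ denote small and large positive constants, which may change from line to line.

### 2.2 Product Manifolds

Throughout, $\mathcal M$ is a product of Euclidean spaces, spheres and hyperbolic spaces. We call $(\mathcal M,m)$ **admissible** if one of the following holds:

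- **(E)** $D>2m/(m-1)$;
- **(H)** some factor is a hyperbolic space of dimension at least two.

### 2.3 K-Means and Fuzzy K-Means

NRK assigns each point to its nearest center and moves each center to the Fréchet mean of its points. The RFK loss and the memberships are
$$J(c)=\sum_x\phi(x),\qquad \phi(x)=\Big(\sum_j d(x,c_j)^{-s}\Big)^{-1/p},\qquad u_j(x)=\phi(x)^p\,d(x,c_j)^{-s}.$$
When a center lies on a data point, these are extended by continuity, with ties split equally. Freezing the memberships gives
$$F_j(\cdot)=\sum_x u_j(x)^m\,d(x,\cdot)^2,\qquad u_j(x)^m=\phi(x)^{p+1}d(x,c_j)^{-s-2}.\tag{1}$$
We have $\operatorname{grad}_{c_j}J=\operatorname{grad}F_j(c_j)$. Moreover $J(c')\le\sum_jF_j(c'_j)$, with equality at $c'=c$. We study two **fuzzy methods**.

- **Alternation:** $c_j^{t+1}=\arg\min F_j$. In $\mathbb R^D$ this is the fuzzy c-means algorithm [2].
- **Single loop:** $c_j^{t+1}=\operatorname{Exp}_{c_j^t}(-\eta_t\operatorname{grad}_{c_j}J)$, where $0<\eta_t\le\eta_0$ and $\sum_t\eta_t=\infty$.

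The **convergence time** of a run is
$$T=\min\Big\{t:\ J(c^t)\le 2\inf_{t'}J(c^{t'})\Big\}.$$
A run is compared only with its own limit. Getting stuck at a poor local minimum therefore does not make $T$ large.

## 3 Our construction

### 3.1 One Cell

Rescaling the metric does not change any of the algorithms. In case (E) we build the example in $\mathbb R^D$ and later shrink it into a small ball of $\mathcal M$. In case (H) we work in $\mathcal M$ and normalize the hyperbolic factor to curvature $-1$.

Let $\gamma$ be a unit-speed geodesic, called the *axis*. Let $e_1=\gamma',e_2,\dots,e_D$ be a parallel orthonormal frame, each vector of which is tangent to one factor. In case (H), $e_1$ and $e_2$ belong to the hyperbolic factor.

The *ring sites* are the points $\operatorname{Exp}_{\gamma(0)}(\pm he_i)$. In case (E) we take $h=1$ and $2\le i\le D$. In case (H) we take only $i=2$, and $h$ is a large constant.

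A **cell** consists of $1/\varepsilon$ data points shared equally among the ring sites, one *outlier* at $\gamma(A)$, and two centers. Here $\varepsilon$ is a small constant and $A\asymp1/\varepsilon$. A cell has two relevant critical states:

- In the *collapsed* state $z^-$, both centers coincide near the ring and the loss is large.
- In the *resolved* state $z^+$, one center serves the ring and the other serves the outlier.

We choose $A$ so that $z^-$ is exactly on the edge of stability.

### 3.2 A Chain of Cells

Take $n=C/2$ cells and translate cell $k$ by $-kL$ along the axis, for a large $L$. Neighboring cells interact with strength $\kappa=L^{-s-1}$.

We adjust the outliers so that the pair in cell $k$ contracts at a rate of order $\kappa$ while cell $k-1$ is collapsed. Once all earlier cells are resolved, it expands at a rate of order $\kappa\theta$, where $\theta$ is a small negative power of $L$. Each cell therefore waits about $1/\theta$ times longer than its predecessor.

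### 3.3 Lower Bounds

**Theorem 3.1.** *Let $(\mathcal M,m)$ be admissible and let $R>2$. There are $a,K,\eta_0>0$ with the following property. For every even $C$ and every $0<\sigma\le C^{-K}$, there are $N\le KC$ data points and $C$ starting centers, of diameter at most $1$ in case (E) and at most $1/\sigma$ in case (H), such that the following holds after each of them is moved arbitrarily by at most $\sigma$.*

1. *NRK stops after one update of the centers, at a configuration $c^{\rm hard}$.*
2. *Each fuzzy method converges to a strict local minimum $c^\infty$ of $J$. Its nearest-center partition is the one found by NRK.*
3. *For each fuzzy method and all $t\le\sigma^{-aC}$,*
$$J(c^t)\ \ge\ R\cdot\max\{J(c^\infty),\,J(c^{\rm hard})\}.$$

With $\sigma=C^{-K}$, this gives $2^{\Omega(N\log N)}$ iterations. Appendix A.1 contains the proof.

**Theorem 3.2.** *Let $D>2m/(m-1)$. There are $a,K,\eta_0>0$ such that, for every even $C$ and $0<\sigma\le C^{-K}$, some set of at most $KC$ points in $[0,1]^D$ and some starting centers have the following property. After independent $\mathcal N(0,\sigma^2I)$ noise is added to the points, both fuzzy methods have $T\ge\sigma^{-aC}$ with probability at least $1-\sqrt\sigma$.*

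This is the noise model in which K-Means is polynomial [5]. Appendix A.2 contains the proof.

**Theorem 3.3.** *Let $(\mathcal M,m)$ be admissible and let $C=6$. For infinitely many $N$ there is $\eta_0>0$ with the following property. Suppose the data and starting centers have a joint density on $\mathcal M^{N+6}$ that is bounded below by a positive constant on each compact set. Then $\mathbb E\,T=\infty$ for alternation, and for the single loop with any constant step $\eta\le\eta_0$.*

This covers independent Gaussian starting centers together with any Gaussian perturbation of any $N$ points of $\mathbb R^D$. Note that $T$ is finite almost surely, since $\min J>0$ when there are more than six distinct data points. Appendix A.3 contains the proof.

## 4 Consequences

**Q1: Does removing the outer loop bound the running time?** Not for gradient descent. In Theorem 3.1, NRK computes $C$ Fréchet means once, each of a bounded number of points in a set of bounded diameter. The single loop needs exponentially many gradients to reach a comparable loss. The two costs called $\nu$ in [1] are thus not polynomially related, even on perturbed data.

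**Q2: Does a stopping tolerance help?** It trades time for loss. Since $J$ is nonincreasing, one of the first $t_*=\lfloor\sigma^{-aC}\rfloor$ steps lowers it by at most $J(c^0)/t_*$. A rule that stops when the decrease is below any larger tolerance returns at least $R$ times the loss that NRK reaches in one round.

**Q3: Is admissibility needed?** The mechanism needs a condition of this kind. Consider a critical point in $\mathbb R^D$ where two centers coincide away from the data. The second derivative for splitting them in a unit direction $e$ is a positive multiple of
$$\sum_xu_j(x)^m\big(1-(s+2)\langle\nabla d(x,\cdot),e\rangle^2\big).$$
This is the form behind the stability criterion of [8]. Its trace is negative when $D<s+2$, so in those dimensions no pair can be held together. Negative curvature removes the restriction.

## 5 Conclusion

On admissible product manifolds, the fuzzy relaxation can turn a one-round clustering problem into one that takes exponentially many iterations. The slowdown survives inverse-polynomial noise. In Euclidean dimension above $2m/(m-1)$, hard assignment therefore has a polynomial smoothed guarantee that the relaxation loses.

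## 6 Limitation

The theorems assume exact arithmetic, and the distances within pairs become far smaller than machine precision. The starting centers in Theorems 3.1 and 3.2 are chosen with the instance, as [5] allows. Theorem 3.3 uses random starts, but its divergence comes from rare events. None of this contradicts the timings reported in [1].

We do not analyze momentum methods such as the Radan optimizer of [1], separate gradient step sizes for different centers, or noise injected at every iteration. The smoothed complexity for non-admissible pairs $(\mathcal M,m)$ remains open.

# A Proofs of Theorems

## A.1 Proof of Theorem 3.1

### A.1.1 Setting and Lemmas

Parameters are chosen in the order $h,\varepsilon,\eta_0,\delta,L$. Constants never depend on $n$ or $L$. They depend on $\delta$ only when written $K_\delta$. Outside the proof of Lemma 1 they may depend on $\varepsilon$. An $O$-estimate of a smooth function includes its derivatives up to order eight.

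**Coordinates.** The centers of a cell lie in a thin fixed tube around $\gamma([-1,A+1])$. There we use the coordinates $(y^1,\dots,y^D)\mapsto\operatorname{Exp}_{\gamma(y^1)}(\sum_{i\ge2}y^ie_i)$. A state of a cell is
$$z=(c_1,c_2)=(\mu-v,\ \mu+v),\qquad v=(v^1,v^\perp).$$
Swapping the centers sends $v$ to $-v$. A state is *axial* if $c_j=\gamma(y_j)$ for $j=1,2$. The reflections $y^i\mapsto-y^i$ for $i\ge2$ are isometries that preserve the cell.

Let $E(z)=\varepsilon\sum_x\phi(x)$ be the normalized loss of an isolated cell, and put $q(z)=\varepsilon\sum_x\phi(x)^{p+1}$. The function $E$ is smooth when no center is on a data point. It is $C^2$ unless both centers are on the same data point, since near a single center $\phi=d^2(1+\Phi d^s)^{-1/p}$ with $\Phi$ smooth.

**Long distances.** Let $b_\pm(x)=\lim_{\rho\to\infty}[d(x,\gamma(\pm\rho))-\rho]$, so that $b_\pm(\gamma(y))=\mp y$. Let $x,x'$ lie in a fixed tube or near the ring sites, and let $x'_\rho$ be the translate of $x'$ by $\rho$ along the axis. Then
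$$d(x,x'_\rho)=\rho+b_+(x)+b_-(x')+O(1/\rho),\tag{2}$$
and the remainder has $\rho$-derivative $O(\rho^{-2})$. In $\mathbb R^D$ this is Taylor's formula. In the hyperbolic factor it follows from $\cosh d=\frac12e^{\rho+b_+(x)+b_-(x')}+O(1)$, and the other factors add $O(1/\rho)$. Define
$$\beta_\pm(z)=b_\pm(c_1)+b_\pm(c_2),\qquad \mathcal I(z,z')=2q(z')\beta_+(z)+2\beta_-(z')q(z).$$

**Lemma 1 (one cell).** *For all small $\varepsilon$ there is $A\asymp1/\varepsilon$ such that the following hold.*

*(a) $E$ has an axial critical point $z^-=(\mu^-,\mu^-)$. Its Hessian is positive semidefinite, with kernel the $v^1$-axis. Minimizing locally over the other coordinates gives an even function $\hat E(v^1)$ with $\hat E''''(0)<0$.*

*(b) Up to the swap, there is exactly one other axial critical point $z^+$ with $y_1,y_2\in[0,A]$. It is a nondegenerate local minimum with no center on a data point, and $E(z^+)\le h^2$. As $\varepsilon\to0$, it has $y_1\to0$ and $A-y_2\to0$, and $E(z^-)\asymp A$.*

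*(c) Define*
$$\Lambda[\psi]=\Big(-\partial_{v^1}^2\psi+\big\langle\nabla_\mu\partial_{v^1}^2E,\ (\nabla_\mu^2E)^{-1}\nabla_\mu\psi\big\rangle\Big)(z^-).$$
*Then $\Lambda[\partial_AE]>0$ and $\Lambda[\mathcal I(\cdot,z^+)-\mathcal I(\cdot,z^-)]>0$.*

The functional $\Lambda$ measures loss of stability. Any swap-invariant $\tilde E$ close to $E$ has a unique critical point with $v=0$ near $z^-$. Let $\lambda(\tilde E)$ be minus the least eigenvalue of $\nabla_v^2\tilde E$ there. This eigenvalue is simple, so for small swap-invariant $\psi$ the implicit function theorem gives
$$\lambda(\tilde E+\psi)-\lambda(\tilde E)=\Lambda[\psi]+O\big(\|\psi\|(\|\psi\|+\|\tilde E-E\|)\big).\tag{3}$$

**The chain.** Put
$$\kappa=L^{-s-1},\qquad\theta=L^{-\min(s,1)/4},\qquad\text{and assume } n\le1/\theta.$$
Then $nL^{-s}\le\theta^3$, $1/L\le\theta^4$ and $\kappa\le\theta^8$. Each cell uses its own translated coordinates, and its outlier is at $\gamma(A_k)$ with $A_k=A+O(\theta^3)$. *Allowed data* arise from such a chain by moving each point by at most $\kappa^2$. Across cells we use the maximum norm.

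In case (E), multiply all distances in $\mathcal M$ by $L^{K_1}$ and place the Euclidean chain in normal coordinates. For a large constant $K_1$, the maps $d^2$ and $\operatorname{Exp}$ differ from the Euclidean ones by $O(\kappa^3)$ on the ball of radius $L^2$. These errors are absorbed in all estimates below.

In both cases the data lie in a tiny ball of each spherical factor. Weighted Fréchet means are therefore unique [9] and nondegenerate.

**The updates.** Write a step of cell $j$ as $z_j'=z_j+\alpha V_j$. Here $\alpha=1$ for alternation, and $\alpha=\eta_t/\varepsilon\le1$ for the single loop. In the latter case $V_j$ depends on $\alpha$, with uniform bounds. Let $V$ be the corresponding field of the isolated cell. We call $\sum\alpha$ the *clock*.

At a critical point with Hessian $H$ of $\varepsilon J$, a step has Jacobian $I-\alpha GH$ with $G\succ0$. For the single loop, $G$ is the inverse metric. For alternation, differentiating $\nabla F_j(c_j')=0$ gives $G^{-1}=\varepsilon\operatorname{diag}(\nabla^2F_j)$, and majorization gives $G^{-1}\succeq H$. For small $\eta_0$, in both cases,
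$$I-\alpha GH\ \text{ is self-adjoint and nonnegative for the inner product } G^{-1}.\tag{4}$$
Near $z^\pm$, we write $|\cdot|$ for this norm, taken for the isolated cell at $z^\pm$. At $z^-$ the matrices $G$ and $H$ are diagonal in $(\mu,v)$, by symmetry.

**Lemma 2 (the chain).** *For large $L$ and allowed data, the following hold. Let $E_j$ be $\varepsilon J$ as a function of $z_j$, modulo constants.*

*(a) Near $z^\pm$ we have $E_j=E+O(\theta^3)$ and $V_j=V+O(\theta^3)$. Away from the state with both centers at the outlier, $V_j=V+o(1)$ uniformly as $L\to\infty$. Also $\varepsilon J=\sum_jE(z_j)+O(\theta^2)$ in value.*

*(b) For $z_j$ near $z^\pm$, the maps $\nabla E_j$ and $V_j$ and their $z_j$-derivatives are $O(\kappa)$-Lipschitz in the other cells. When all cells are near $z^\pm$, every derivative involving another cell is $O(\kappa)$.*

*(c) For $1\le k\le n+1$, $J$ has a critical point $P_k$ with $z_i=z^++O(\theta^3)$ for $i<k$, and with $z_j=z^-+O(\theta^3)$ and $v_j=0$ for $j\ge k$. For $j\ge k$ let $\lambda_{jk}=\lambda(E_j)$, with the other cells frozen at $P_k$, and put $\lambda_j=\lambda_{jj}$. Then*
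$$\lambda_{jk}\le\lambda_j-a\kappa\qquad(k<j).$$

*(d) The $P_k$ and $\lambda_k$ are smooth and $O(1)$-Lipschitz in the data. The Jacobian of $(A_k)\mapsto(\lambda_k)$ is invertible. The $A_k$ can be chosen to give any prescribed values $\lambda_k\in[0,\kappa]$.*

An *allowed start* satisfies, for every $k$ and in the coordinate norm,
$$\|\mu_k-\mu_k(P_1)\|\le\kappa,\qquad\|v_k\|\le\kappa^2,\qquad\|v_k^\perp\|<\theta v_k^1 .$$
Let $U=\{|\mu-\mu^-|\le\delta,\ |v|\le\delta\}$ for a small constant $\delta$.

**Lemma 3 (the dynamics).** *Take allowed data with $0<\lambda_k\le2\kappa\theta$ for all $k$, an allowed start, and either fuzzy method. Then cells $1,\dots,n$ first leave $U$ at finite times $t_1<\dots<t_n$, and the iterates converge to $P_{n+1}$, up to swaps.*

*Put $t_0=0$. Let $\tau_k$ be the clock elapsed between $t_{k-1}$ and $t_k$, and let $S_k=-\log\max_{j\ge k}|v_j(t_{k-1})|$. Then*
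$$\tau_k\ge\frac{aS_k}{\lambda_k+e^{-S_k}}\quad(k\le n),\qquad S_{k+1}\ge S_k+a\kappa\tau_k\quad(k<n).\tag{5}$$

### A.1.2 Proof Details

Choose $\varepsilon$ so small that $E(z^-)\ge20Rh^2$ and $A>10h$. Define $L$ by $\sigma=L^{-K_0}$. Take the constant $K_0$ so large that a displacement of $\sigma$ in $\mathcal M$ is at most $\kappa^3$ in the rescaled metric. The assumption $\sigma\le C^{-K}$ makes $L$ large and ensures $n\le1/\theta$. The chain has rescaled diameter $O(nL)$, which gives the diameter bounds.

By Lemma 2(d), choose the $A_k$ so that every $\lambda_k=\kappa\theta$. Start at $\mu_k=\mu_k(P_1)$ and $v_k=\frac12\kappa^2e_1$. After the perturbation, the data and the start are allowed, and $0<\lambda_k\le2\kappa\theta$.

*Claim 1.* For a data point $x$ of a cell with centers $c_1,c_2$,
$$d(x,c_2)^2-d(x,c_1)^2=2\langle\nabla d(x,\cdot)^2(\mu),v\rangle+O(\|v\|^3).$$
The axial derivative is at least $a$ for ring points and at most $-a$ for the outlier. Since $\|v^\perp\|<\theta v^1$, NRK gives each ring to its $c_1$ and each outlier to its $c_2$. The update moves $c_1$ to within $o(1)$ of $\gamma(0)$ and moves $c_2$ to the outlier. As $A>10h$, the assignment does not change again.

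*Claim 2.* Lemma 3 gives convergence to $P_{n+1}$. By Lemmas 1(b) and 2(a,b), this is a nondegenerate minimum with the same nearest-center partition.

*Claim 3.* Both $\varepsilon J(c^{\rm hard})$ and $\varepsilon J(P_{n+1})$ are at most $2nh^2$. A cell in $U$ contributes at least $E(z^-)/2\ge10Rh^2$ to $\varepsilon J$. Put $k=\lceil n/2\rceil$. Before time $t_k$, at least $n/2$ cells are in $U$, so the claimed inequality holds.

It remains to bound $t_k$. Since $e^{-S_i}\le K\kappa^2\le\kappa\theta$, (5) gives $\tau_i\ge aS_i/(\kappa\theta)$ and $S_{i+1}\ge aS_i/\theta$. Hence
$$t_k\ge\tau_k\ge(a/\theta)^k>\theta^{-C/8}.$$
As $\theta$ is a fixed positive power of $\sigma$, the theorem follows. ∎

### A.1.3 Proofs of the Lemmas

**Proof of Lemma 1.**

*Step 1: the ring.* Let $\ell(y)$ be the common distance from $\gamma(y)$ to the ring sites. For $y>0$ put
$$f=\ell\ell',\qquad Z=\ell\ell''/\ell'^2,\qquad\text{so that}\qquad f'=\ell'^2(1+Z).$$
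The function $f$ increases from $0$ to $\infty$. We claim that
$$Z'<0,\qquad Z\text{ takes every positive value},\qquad\log Z\text{ is concave in }\log f.\tag{6}$$

In case (E), $f=y$ and $Z=y^{-2}$, so (6) holds.

In case (H), $\cosh\ell=\cosh h\cosh y$. Hence $\ell'=\coth\ell\,\tanh y$ and
$$Z=\ell\coth\ell\,(\ell'^{-2}-1)=\ell\coth\ell\,\frac{\tanh^2h}{\sinh^2y}.$$
Differentiation gives
$$-\frac{d\log Z}{d\log f}=2+\frac{2\ell\coth\ell+\ell/(\sinh\ell\cosh\ell)-3}{1+Z}.$$
For large $h$, the numerator is positive and increasing on $\ell\ge h$. So $Z$ decreases and the right side increases with $y$. This proves (6).

Define $y_*$ by $Z(y_*)=s+1$, and put $f_*=f(y_*)$.

*Step 2: the collapsed state.* Move two coincident centers by $\pm\xi$ along a geodesic with unit direction $e$. Taylor expansion shows that $E$ changes by $2^{1-m}\xi^2\mathcal Q(e)+O(\xi^4)$, where
$$\mathcal Q(e)=\varepsilon\sum_x\Big[\tfrac12\nabla^2d(x,\cdot)^2(e,e)-(s+2)\langle\nabla d(x,\cdot),e\rangle^2\Big].$$
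At $\gamma(y)$,
$$\mathcal Q(e_1)=\ell'^2(Z-s-1)-\varepsilon(s+1).\tag{7}$$
Since $Z'(y_*)<0$, this vanishes at some $y_\varepsilon\to y_*$. Set $A=y_\varepsilon+f(y_\varepsilon)/\varepsilon$. Then $\mu^-=\gamma(y_\varepsilon)$ is the Fréchet mean of the cell. So $z^-$ is critical, $\nabla_\mu^2E\succ0$ there, $\varepsilon A\to f_*$, and $E(z^-)\asymp A$.

The Hessian at $z^-$ is diagonal by the swap and the reflections. It remains to check $\mathcal Q(e_i)$ for $i\ge2$.

In case (E), $\ell(y_*)^2=(s+2)/(s+1)$. Therefore
$$\mathcal Q(e_i)\to1-\frac{s+1}{D-1}>0.$$

In case (H), the outlier contributes $\varepsilon(A-y_\varepsilon)\coth(A-y_\varepsilon)\to f_*$ to $\mathcal Q(e_2)$, and the ring contributes at least $-(s+1)$. From $Z(y_*)=s+1$ we get
$$f_*\ge h\big(1+(s+1)/h\big)^{-1/2},$$
which exceeds $s+1$ for large $h$. For $i>2$, $e_i$ is orthogonal to every $\nabla d(x,\cdot)$, so $\mathcal Q(e_i)\ge1$.

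*Step 3: the limit $\varepsilon\to0$.* For the outlier $o$ and bounded $z$, (2) gives
$$\phi(o)=2^{1-m}\big(A^2+A\beta_+(z)+O(1)\big),\qquad\partial_A\phi(o)=2^{1-m}\big(2A+\beta_+(z)+O(1/A)\big).\tag{8}$$
So, modulo constants, $E$ converges smoothly on bounded sets to a function $E_\infty$, equal to the normalized ring loss plus $2^{1-m}f_*\beta_+$.

On axial states, let $u_j\propto\ell(y_j)^{-s}$ be the memberships of a ring point. Critical points of $E_\infty$ have $y_j>0$. For such $y_j$ put $Y_j=(f_*/f(y_j))^{1/m}$. Then
$$\partial_{y_j}E_\infty=2^{1-m}f_*\big((2u_j/Y_j)^m-1\big).\tag{9}$$

Regard $g=\log(\ell^{-s}/Y)$ as a function of $Y=(f_*/f)^{1/m}$. Then
$$\frac{dg}{d\log Y}=\frac{s+2}{1+Z}-1.$$
Thus $g$ increases strictly on $(0,1)$, $g'(1)=0$ and $g''(1)<0$.

By (6), $Z(Y)Z(1/Y)\le(s+1)^2$. For positive numbers with $Z_1Z_2\le B^2$ and $B\ge1$, we have
$$\frac1{1+Z_1}+\frac1{1+Z_2}\ge\frac2{1+B}.$$
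To see this, increase $Z_2$ until $Z_1Z_2=B^2$. The inequality then reduces to $(B-1)(Z_1+Z_2-2B)\ge0$.

Taking $B=s+1$ shows that $g(Y)-g(1/Y)$ is nondecreasing, hence nonnegative for $Y\ge1$. For $0<\xi<1$ it follows that
$$g(1+\xi)-g(1-\xi)\ \ge\ g\Big(\frac1{1+\xi}\Big)-g(1-\xi)\ >\ 0.\tag{10}$$
At an axial critical point, (9) gives $Y_j=2u_j$. So $Y_1+Y_2=2$ and $g(Y_1)=g(Y_2)$. By (10), $Y_1=Y_2=1$. Thus $(y_*,y_*)$ is the only axial critical point of $E_\infty$.

For small $\xi$, the middle expression in (10) is at least $a\xi^3$, because $g''(1)<0$. So the left side is $g_3\xi^3+O(\xi^5)$ with $g_3>0$. Along the curve $(Y_1,Y_2)=(1+\xi,1-\xi)$ we obtain
$$2u_1/Y_1=1+\tfrac12g_3\xi^3+O(\xi^4),\qquad 2u_2/Y_2=1-\tfrac12g_3\xi^3+O(\xi^4).$$
By (9), on this curve $\nabla_\mu E_\infty=O(\xi^4)$ and $\partial_{v^1}E_\infty=-2^{1-m}mf_*g_3\xi^3+O(\xi^4)$. Also $v^1$ is a positive multiple of $\xi$ to first order.

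The curve is therefore within $O(\xi^4)$ of the curve of partial minimizers, which is axial by symmetry. Hence $\hat E_\infty''''(0)<0$.

Smooth convergence now gives (a). It also gives $\hat E''''<0$ on an interval independent of $\varepsilon$. So $z^-$ is the only critical point in a neighborhood independent of $\varepsilon$.

*Step 4: the other critical points.* Let $\bar u_j$ be the memberships of the outlier. An axial critical point with $0\le y_1\le y_2\le A$ satisfies
$$u_j^mf(y_j)=\varepsilon\bar u_j^m(A-y_j),\qquad u_1\ge\tfrac12,\qquad\bar u_2\ge\tfrac12.$$
The equation for $j=1$ shows that $y_1$ is bounded. The equation for $j=2$ shows that $y_2\neq A$.

Consider a sequence of such points as $\varepsilon\to0$. If $y_2$ stays bounded, Step 3 shows that the point is eventually $z^-$. If $y_2\to\infty$, then $\varepsilon(A-y_2)=O(y_2^{-s-1})$. This gives first $y_2\sim A$, and then $A-y_2=O(A^{-s})$. Consequently $\bar u_1\to0$ and $y_1\to0$.

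On the axial square $[0,1]\times[A-1,A]$, use $\phi=d^2(1+\Phi d^s)^{-1/p}$, with $d$ the distance to the nearer center. Here $\Phi=O(A^{-s})$, and its derivatives are $O(A^{-s-1})=o(\varepsilon)$. The full Riemannian Hessian of $E$ thus has:

- a $c_1$-block at least $(2-o(1))I$;
- a $c_2$-block at least $(2-o(1))\varepsilon I$;
- a mixed block of size $o(\varepsilon)$.

It is positive definite, so the square contains at most one critical point.

It contains one because $E$ attains its minimum over axial states in $[0,A]^2$. The minimizer is critical by symmetry, and its value is at most $E(\gamma(0),\gamma(A))\le h^2<E(z^-)$. This proves (b).

*Step 5: the signs.* The functional $\Lambda$ kills constants and stays bounded as $\varepsilon\to0$. At $z^-$ we have $\partial_{v^1}^2\beta_+=0$ and $\nabla_\mu\beta_+=-2e_1$. By (7) and $Z'(y_*)<0$, $\Lambda[\beta_+]$ tends to some $\Lambda_0>0$. Then (8) gives $\Lambda[\partial_AE]=2^{1-m}\varepsilon(\Lambda_0+o(1))>0$.

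Put $q_0=\varepsilon(2^{1-m}A^2)^{p+1}\asymp A^{s+1}$. Near $z^-$, (8) gives
$$q=q_0\big(1+(p+1)\beta_+/A+O(A^{-2})\big)+O(1).$$
Hence $\Lambda[q]=(p+1+o(1))q_0\Lambda_0/A$. Also $q(z^-)\sim q_0$, $q(z^+)=O(1)$ and $\beta_-(z^+)-\beta_-(z^-)\sim A$. Therefore
$$\Lambda[\mathcal I(\cdot,z^+)-\mathcal I(\cdot,z^-)]=\big(-2+2(p+1)+o(1)\big)q_0\Lambda_0>0.\qquad∎$$

**Proof of Lemma 2.**

*(a) and (b).* By (1), the other cells affect cell $j$ in exactly two ways.

First, at each data point $x$ of cell $j$, their centers add $\Phi(x)=\sum d(x,c)^{-s}$ inside $\phi(x)$. We have $\Phi=O(nL^{-s})=O(\theta^3)$. By (2), cell $i$ contributes $O(\kappa|i-j|^{-s-1})$ to each derivative of $\Phi$.

Second, for each center $c$ of cell $j$, their data points add the terms $\phi(x)^{p+1}d(x,c)^{-s-2}d(x,\cdot)^2$ to its function $F$. By (2), the gradients of the terms from cell $i$ are $O(\kappa|i-j|^{-s-1})$. The factor $\phi(x)^{p+1}$ is bounded and Lipschitz, and it is smooth when cell $i$ is near $z^\pm$.

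Since $\sum_{i\ge1}i^{-s-1}<\infty$, these bounds give the claims for the loss and for gradient steps. For alternation, apply the implicit function theorem to $\nabla F=0$. The Hessian of $F$ is bounded below, because both centers have ring memberships bounded below. The displacement of the data costs $O(\theta^3)$ near $z^\pm$, and $o(1)$ elsewhere by continuity.

*(c).* Restrict to the subspace where $v_j=0$ for $j\ge k$. There the decoupled critical point is nondegenerate. By (a) and (b), the implicit function theorem in the maximum norm gives $P_k$, with bounds independent of $n$. By the swap symmetries, $P_k$ is critical in the full space.

Let $k<j$. In passing from $P_k$ to $P_j$, the cells $k,\dots,j-1$ move from $z^-+O(\theta^3)$ to $z^++O(\theta^3)$. All other cells move by $O(\theta^3)$.

A cell $i<j$ lies on the positive side of cell $j$. By (2), up to lower-order terms, the part of $\Phi$ that depends on its state is
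$$-s\kappa(j-i)^{-s-1}\beta_-(z_i).$$
Since $\partial\phi/\partial\Phi=-\phi^{p+1}/p$, this adds $2\kappa(j-i)^{-s-1}\beta_-(z_i)q(z_j)$ to $E_j$. By (1), the data of cell $i$ add $2\kappa(j-i)^{-s-1}q(z_i)\nabla\beta_+(z_j)$ to $\nabla E_j$. In both terms the error is $O(\kappa(j-i)^{-s-1}\theta^3)$. So, modulo constants, $E_j$ changes by
$$\kappa\sum_{i=k}^{j-1}(j-i)^{-s-1}\big[\mathcal I(\cdot,z^+)-\mathcal I(\cdot,z^-)\big]+O(\kappa\theta^3).$$
The coefficients $(j-i)^{-s-1}$ sum to a number between $1$ and $K$. Now (3) and Lemma 1(c) give $\lambda_j-\lambda_{jk}\ge a\kappa$.

*(d).* Smoothness and the Lipschitz bounds follow from the same implicit function theorem. When all $A_k=A$, part (a) gives $\lambda_k=O(\theta^3)$.

The estimates above hold with $\theta^3$ replaced by $\theta^3+\max_k|A_k-A|$. So for $\max_k|A_k-A|\le\theta^2$, the Jacobian of $(A_k)\mapsto(\lambda_k)$ is $\Lambda[\partial_AE]\,I+o(1)$ in the maximum norm. By the inverse function theorem, all prescribed values in $[0,\kappa]$ are attained with $A_k=A+O(\theta^3)$. ∎

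**Proof of Lemma 3.**

We use descent throughout. An alternating step lowers the loss strictly unless the point is critical. For small $\eta_0$, a gradient step lowers it by at least $a\alpha$ times the squared gradient norm. This is because the Hessian is bounded, uniformly in $n$, near all states considered below.

*Step 1: two invariants inside $U$.* The $v$-component of $V_j$ is odd in $v_j$. Hence $v_j'=(I+\alpha M_j)v_j$, where $M_j$ averages the $v$-derivative of that component along $[0,v_j]$. By Lemmas 1(a) and 2(a),
$$M_j=\operatorname{diag}(0,-M_\perp)+O(\delta),\qquad M_\perp\succ0.$$
With (4), this shows that the cone $\{v^1>0,\ |v^\perp|\le|v^1e_1|\}$ is preserved. In particular $v_j$ never vanishes.

The isolated cell preserves the axial states and contracts toward them in $U$. So the distance $\zeta$ to the axial states satisfies $\zeta'\le(1-a\alpha)\zeta+K\alpha\theta^3$. It remains $O(\theta^3)$ up to and including the exit time.

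*Step 2: from exit to resolution.* Suppose a cell leaves $U$ with
$$|\mu-\mu^-|\le\delta,\qquad\delta<|v|\le2\delta,\qquad E(z)\le E(z^-)+o(1).\tag{11}$$
By Step 1 and compactness, it is within $o(1)$ of the set $\mathcal K$ of axial states with $|\mu-\mu^-|\le\delta$, $\delta\le|v|\le2\delta$ and $E\le E(z^-)$.

Run the isolated cell from $\mathcal K$. It stays axial with $y_j\in[0,A]$. It also stays away from $y_1=y_2=A$, where $E\asymp A^2$. As $\mathcal K$ is compact and has no critical point, $E$ drops by a fixed amount within bounded clock time. After that the cell stays away from $z^-$.

By Lemma 1(b) and compactness, $E$ then decreases at a fixed rate until the cell is within $\delta/2$ of $z^+$, up to the swap. This takes clock time at most $K_\delta$.

By Lemma 2(a), the actual cell follows this path within $o(1)$. For gradient steps this is Grönwall's inequality. For alternation it is uniform continuity over boundedly many steps.

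Within distance $\delta$ of $z^+$, (4) gives $|z'-z^+|\le(1-a\alpha)|z-z^+|+K\alpha\theta^3$. So, at clock time $\tau$ after the exit,
$$|z-z^+|\le\chi+K\theta^3.\tag{12}$$
Here and below, $\chi$ denotes a quantity of the form $K_\delta e^{-a\tau}$. Note that $\sum\alpha\chi\le K_\delta$.

*Step 3: the inequalities of a phase.* We use induction on $k$. At time $t_{k-1}$, assume that the cells $i<k$ have left $U$ as in (11). Assume also that the cells $j\ge k$ have not left $U$, and satisfy
$$|\mu_j-\mu_j(P_k)|\le K\kappa,\qquad|v_j|\le e^{-S_k}\le e^{-S_1}\le K\kappa^2.\tag{13}$$
An allowed start gives this for $k=1$. Measure the clock $\tau$ from $t_{k-1}$.

For $i<k$, put $w_i=|z_i-z_i(P_k)|$ and $r_i=0$. For $j\ge k$, put $w_j=|\mu_j-\mu_j(P_k)|$ and $r_j=|v_j|^2$. Let $\Delta=\max_i(w_i+r_i)$.

The $\mu$-component of $V_j$ and the matrix $M_j$ are even in $v_j$. The updates of all other cells are also even in $v_j$. So Lemma 2(a,b) and (4) give
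$$w_i'\le(1-a\alpha)w_i+K\alpha(r_i+\kappa\Delta),\tag{14}$$
$$|v_j'|_*\le|v_j|_*\exp\Big(\alpha\big[\tilde\lambda_{jk}+K(w_j+r_j+\kappa\Delta)\big]\Big)\qquad(j\ge k).\tag{15}$$
These hold for cells $j\ge k$ in $U$, and (14) also holds for cells $i<k$ within $\delta$ of $z^+$.

In (15), $|\cdot|_*$ is the norm (4) at $P_k$, which is uniformly equivalent to $|\cdot|$. The number $\tilde\lambda_{jk}$ is the top eigenvalue of the $v_j$-block of $-GH$ at $P_k$. Comparing Rayleigh quotients shows that it has the sign of $\lambda_{jk}$ and is within a constant factor of it. By Lemma 2(c), $\tilde\lambda_{jk}\le-a\kappa$ for $j>k$.

*Step 4: the later cells contract.* While all cells $j\ge k$ are in $U$, (12) gives $\Delta\le3\delta+\chi$.

Fix $j>k$. As long as $r_j\le\delta\kappa$, (13) and (14) give $w_j\le K\delta\kappa+\kappa\chi$. Choose $\delta$ so small that the terms $K\delta\kappa$ in (15) are less than half of $|\tilde\lambda_{jk}|$. Then
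$$|v_j|\le K_\delta\,e^{-S_k-a\kappa\tau}.\tag{16}$$
By (13), this keeps $r_j\le\delta\kappa$ for large $L$. So both bounds persist by induction on time.

For cell $k$, (14) gives $w_k\le K\delta^2+K_\delta\kappa<\delta/2$. Hence the phase can end only when $|v_k|$ exceeds $\delta$. At that time $|v_k|\le2\delta$.

*Step 5: cell $k$ expands slowly.* As long as $r_k\le e^{-S_k}$, (16) shows that all $r_i\le e^{-S_k}$. After clock time $K_\delta$, (14) applies to every cell. Taking the maximum over $i$ gives $\Delta\le Ke^{-S_k}+\chi$. Then (15) yields
$$|v_k|\le K_\delta\exp\big(-S_k+K(\lambda_k+e^{-S_k})\tau\big).$$
Since $S_k\to\infty$ as $L\to\infty$, reaching $|v_k|>e^{-S_k/2}$ takes clock time at least $aS_k/(\lambda_k+e^{-S_k})$. This is the first inequality of (5).

In particular $\tau_k\ge a/(\kappa\theta)$. So the constant $K_\delta$ in (16) is absorbed, which gives the second inequality of (5).

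*Step 6: cell $k$ does leave.* Suppose that it stays in $U$ forever. By descent and $\sum\alpha=\infty$, every limit point of the run is critical. By (16), it has $v_j=0$ for $j>k$.

On this subspace, and in the region under consideration, $\varepsilon J$ is strictly convex in all variables other than $v_k^1$. Eliminating them gives an even function $\hat J(v_k^1)$. By Lemma 2(a,b) and the implicit function theorem, $\hat J'$ is $C^3$-close to $\hat E'$. Hence $\hat J''''<0$ throughout the range of $v_k^1$.

The Schur complement $\hat J''(0)$ is negative, because $\lambda_k>0$. Since also $\hat J'''(0)=0$, we get $\hat J''<0$ everywhere. So the only critical point is $P_k$, and the run converges to it.

The matrices $M_k$ then converge to a matrix with one eigenvalue $\tilde\lambda_{kk}>0$ and all others at most $-a$. Its unstable direction is within $o(1)$ of $e_1$, and its stable subspace is within $o(1)$ of $e_1^\perp$.

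By Step 1, the ratio of the stable part of $v_k$ to its unstable part is bounded. The spectral gap then forces this ratio to tend to zero. So the nonzero unstable part eventually grows by a factor of at least $1+\alpha\tilde\lambda_{kk}/2$ per step. This contradicts $v_k\to0$.

*Step 7: closing the induction.* When the clock first passes $1/\kappa$, Step 5 shows that cell $k$ is within $O(\theta^3)$ of $z^-$. At that time and at $t_k$, the cells $i<k$ are within $O(\theta^3)$ of $z^+$, and the cells $j>k$ are within $O(\theta^3)$ of $z^-$.

Since $J$ is nonincreasing and $n\theta^3\le\theta^2$, Lemma 2(a) gives $E(z_k(t_k))\le E(z^-)+O(\theta^2)$. Together with Step 4, this proves (11) for cell $k$.

For $j>k$, Step 4 gives $w_j\le\kappa$ at time $t_k$. Lemma 2(b) gives $|\mu_j(P_{k+1})-\mu_j(P_k)|\le K\kappa$. So (13) holds for $k+1$, with a constant independent of $k$.

After time $t_n$, all cells approach $z^+$ by (12). Then (14), taken around $P_{n+1}$ with every $r_i=0$, gives convergence to $P_{n+1}$. ∎

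## A.2 Proof of Theorem 3.2

Apply Theorem 3.1 in $\mathbb R^D$, with $R=3$ and with $\sqrt\sigma$ in place of $\sigma$. Translate the instance into $[0,1]^D$.

By Markov's inequality, a given point moves by more than $\sqrt\sigma$ with probability at most $D\sigma$. After enlarging $K$, the union bound is $ND\sigma\le\sqrt\sigma$. Outside this event, $T\ge\sigma^{-aC/2}$. ∎

## A.3 Proof of Theorem 3.3

Take $n=3$ and any sufficiently small $\varepsilon$ for which the ring points divide equally among the sites. Then $N=3(1+1/\varepsilon)$ takes infinitely many values. Fix a large $L$. Constants may now depend on $L$ and on the density.

Whenever Lemma 3 applies, one cell in $U$ already costs more than twice the final loss, by the estimates in Appendix A.1.2. So $T\ge t_3\ge\tau_3$.

By Lemma 2(d), there are allowed data with $\lambda_1=\lambda_2=\lambda_3=0$, near which the map from the data to $(\lambda_1,\lambda_2,\lambda_3)$ is a submersion. Restrict the remaining data coordinates and the starting means $\mu_k$ to small fixed boxes.

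On this event, the law of $(\lambda_1,\lambda_2,\lambda_3,v_1,v_2,v_3)$ dominates a positive multiple of Lebesgue measure on the product of a cube $(0,\bar\lambda)^3$ with the three allowed cones. For small $\bar\lambda$, Lemma 3 applies throughout this set.

Let $S$ be large, and put $S'=e^S$ and $S''=e^{S'}$. Impose
$$S_1\ge S,\qquad\lambda_1\le e^{-S},\qquad\lambda_2\le e^{-S'}.$$
These conditions have measure at least $a\,e^{-(3D+1)S-S'}$, and they leave $\lambda_3$ free.

The first bound in (5) is increasing in $S_k$. Hence
$$S_2\ge aSe^S\ge S',\qquad S_3\ge aS'e^{S'}\ge S''.$$
Integrating the bound on $\tau_3$ over $\lambda_3$ gives
$$\int_0^{\bar\lambda}\frac{aS''}{\lambda+e^{-S''}}\,d\lambda\ \ge\ a(S'')^2=ae^{2S'}.$$
Therefore
$$\mathbb E\,T\ \ge\ a\exp\big(e^S-(3D+1)S\big).$$
Letting $S\to\infty$ proves the theorem. ∎

# B Related Work on Slow Convergence in Clustering

In Euclidean space, the elimination of memberships goes back at least to Hathaway and Bezdek [3]. Yu, Cheng and Huang [8] determine when the state with all centers at the mean is stable. Our cell operates at this threshold, and Lemma 1 also determines where the two centers go once it is crossed.

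Blömer, Brauer and Bujna [10] show that fuzzy alternation can converge to arbitrarily poor solutions. Our bounds concern the time a run needs to approach its own limit.

Plateaus caused by coincident units are known for neural networks [11]. For population EM, [12] exhibits a saddle with nearly coincident means whose linearized escape time is exponential in the squared separation of the mixture. That delay comes from an exponentially small unstable eigenvalue. In Theorem 3.1 the unstable eigenvalues are inverse-polynomial in $1/\sigma$, and the delay accumulates along the chain. This is why it survives noise.
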